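\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{\bf Ramsey Numbers and Shannon Capacity\\ from Guessing Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof. }}{\ $\diamondsuit$\bigskip}

\begin{document}
\maketitle

\begin{abstract}
Xu and Radziszowski showed that no finite graph power attains the
supremum of the Shannon capacity over graphs with a given independence
number. This supremum is now known to be infinite, and we study how
fast the powers can grow. Equivalently, we bound the multicolor Ramsey
numbers $R_n(k)$ from below.

\medskip
For $k=6,7,8,9$ we prove that $R_n(k)\ge n^{((k+1)/4-o(1))n}$.
For cliques of polynomial order $k=\lceil n^\delta\rceil$, with
$0<\delta<1$ fixed, we prove that $R_n(k)\ge n^{(\gamma-o(1))kn}$, where
$\gamma=\max\{(1-2\delta)/3,(1-\delta)/4\}$. This improves the bounds
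of Yang and Mao whenever $\delta<19/20$.
\end{abstract}

\noindent
{\bf Keywords:} Shannon capacity, multicolor Ramsey numbers\\
{\bf AMS classification subjects:} 05C55, 94A24, 05D10

\section{Introduction and Notation}

This article concerns lower bounds on Ramsey numbers with many colors,
and what they say about zero-error communication. Graphs are finite and
simple, $\alpha(G)$ is the independence number of $G$,
$[m]=\{1,\ldots,m\}$, and $\log$ is the logarithm to base 2.

\medskip
The vertices of the power $G^n$ are the words of length $n$ over $V(G)$.
Two distinct words are adjacent when their letters are equal or adjacent
in every position. If the edges of $G$ join the letters that a channel may
confuse, then $\alpha(G^n)$ messages can be sent without error in $n$
uses of the channel. The {\em Shannon capacity} \cite{Sha} of $G$ is
$$c(G)=\sup_n\ \alpha(G^n)^{1/n}.$$
The Ramsey number $R_n(k)$ is the least $N$ for which every coloring of
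the edges of $K_N$ with $n$ colors contains a monochromatic $K_k$.

\medskip
Section 2 recalls how these quantities are related and what is known
about them. Theorem 2 in Section 3 turns a small object, which we call a
guessing rule, into a large coloring. Section 4 supplies three rules and
derives the bounds on $R_n(k)$, stated in Theorem 3. In particular,
$$R_n(6)\ge n^{(7/4-o(1))n},\qquad R_n(7)\ge n^{(2-o(1))n},$$
$$R_n(8)\ge n^{(9/4-o(1))n},\qquad R_n(9)\ge n^{(5/2-o(1))n}.$$
The other two bounds in Theorem 3 are uniform in $k$, and are aimed at
cliques whose order is a power of $n$. Section 5 gives the consequences
for Shannon capacity.

\section{Some Prior Results}

The two subjects are linked by the following theorem.

\begin{thm}[Erd\H{o}s, McEliece, Taylor \cite{EMT}]
The maximum of $\alpha(G^n)$ over all graphs $G$ with $\alpha(G)=k-1$
is $R_n(k)-1$.
\end{thm}

The argument of Erd\H{o}s and Szekeres \cite{ES} gives
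$R_n(k)\le n^{(k-2)n+1}$ for $n\ge2$. Abbott's product \cite{Abb} gives
$R_{2n}(k)-1\ge(R_n(k)-1)^2$. Xu and Radziszowski \cite{XR} added a
positive term to the right hand side, and deduced that the supremum of
$c(G)$ over $\alpha(G)=k-1$ is not attained by a finite power.

\medskip
In 2026, OpenAI \cite{OAI} proved that $R_n(3)\ge n^{(1/3-o(1))n}$, so the
supremum is infinite. Steiner \cite{Ste} extended the superexponential
growth to odd cycles. Lexicographic products of triangle-free colorings
with the same colors turn the exponent $1/3$ into $2/3$ for
$5\le k\le8$, and into $1$ for $k=9$. The work closest to ours is by Yang
and Mao \cite{YM}. They proved that
\begin{equation}\label{ym1}
R_n(k)-1\ge n^{kn/80}\qquad(n\ge2,\ k\ge3),
\end{equation}
and, in their Proposition 1.2, that
\begin{equation}\label{ym2}
R_n(k)-1\ge (n/k)^{kn/20}\qquad(k\ge2^{16},\ n\ge2^{20}k).
\end{equation}
Their constants hold on explicit ranges, whereas our improvements are
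asymptotic.

\medskip
We borrow much from these papers. Separated sets of colors combined with
hat guessing come from \cite{OAI}. The arrangement in rows, with some
colors private to a row and others shared by all rows, is that of the
first construction in \cite{YM}. Our definition of a rule abstracts
Claim 1 of \cite{YM}, and our Lemma 5 is that claim with another choice
of parameters. Lemma 1 is the saturated matrix argument of Alon,
Ben-Eliezer, Shangguan and Tamo \cite{ABST}, in the form used in
\cite{YM}.

\medskip
We depart from \cite{YM} in two places. First, when a guess has $q$
possible values, their construction needs about $q\log q$ candidates for
the shared color of an edge. We need only $O(\log n)$, by using the
halving algorithm from learning theory \cite{BF,Lit}. Second, we
construct rules whose cliques are affinely independent (Lemmas 3 and 4).
Excluding cliques by linear algebra is a familiar idea, see for example
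\cite{CF,Bra}, and the fact about internal points of a conic used in
Lemma 3 is classical.

\section{A Ramsey Construction}

Let $\Sigma_1,\ldots,\Sigma_s$ be finite linearly ordered alphabets. For
words $u,v\in\Sigma_1\times\cdots\times\Sigma_s$ write $u\prec_jv$ if they
first differ in coordinate $j$ and $u_j<v_j$.

A {\em rule} of length $s$ consists of a set $\Omega$ of such words and a
function $F(u,v)$, defined for all $u,v\in\Omega$ with $u\prec_jv$ for
some $j$. The rule has {\em cost at most $Z$} if for every $j$ there is
an integer $q_j\ge2$ such that $|\Sigma_j|q_j\le Z$ and $F$ takes at most
$q_j$ values on the pairs $u\prec_jv$. A set $S\subseteq\Omega$ is
{\em homogeneous} if, for every $j$,
$$F(u,v)=F(u,v')\quad\mbox{whenever $u,v,v'\in S$, $u\prec_jv$ and
$u\prec_jv'$.}$$
Subsets of homogeneous sets are homogeneous. The rule is {\em $k$-free}
if every homogeneous set has fewer than $k$ words.

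\begin{thm}
Let $k\ge3$, $n\ge2$ and $L=\lceil\log n\rceil$. Suppose that
$(\Omega,F)$ is a $k$-free rule of length $s\le k$ and cost at most $Z$,
and that $n\ge250\,kZL^8$. Then
$$R_n(k)-1\ge\left(2^{-26s}|\Omega|\right)^n.$$
\end{thm}

The proof uses two known lemmas.

\begin{lem}
Let $q\ge2$ and $E\ge1$ be integers and $d=2qE$. There is a map
$f:\{0,1\}^E\to[q]^d$ such that, for every ${\bf a}\in[q]^d$, the set
$${\cal B}({\bf a})=\{T\ :\ f(T)_r\ne{\bf a}_r\mbox{ for all }r\in[d]\}$$
has fewer than $q^2$ elements.
\end{lem}

\begin{pf}
Choose $f$ uniformly at random. The probability that some
${\cal B}({\bf a})$ has at least $q^2$ elements is at most
$$q^d\,2^{Eq^2}(1-1/q)^{dq^2}\le
\exp\left(d\left(\ln q+\tfrac{q}{2}\ln2-q\right)\right),$$
which is less than 1.
\end{pf}

Let $\cal B$ be a finite set of sequences of equal length, and let
$T\in\cal B$. The {\em prediction} for the $r$-th entry of $T$ is the most
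frequent $r$-th entry among the members of $\cal B$ that agree with $T$ in
the first $r-1$ entries. Ties are broken in a fixed way, so the
prediction depends only on $\cal B$ and on those $r-1$ entries.

\begin{lem}
At most $\log|{\cal B}|$ entries of $T$ are predicted wrongly.
\end{lem}

\begin{pf}
Each wrong prediction at least halves the number of members of $\cal B$
that agree with $T$ so far, and $T$ itself always remains.
\end{pf}

\noindent
{\bf Proof of Theorem 2. }
Identify $\Sigma_j$ with an initial segment of the positive integers, and
the values of $F$ on pairs $u\prec_jv$ with elements of $[q_j]$. Put
$$H=L^3,\qquad J=4L,\qquad b=\lfloor k/2\rfloor,\qquad E=HJb,$$
$$m=\left\lfloor\frac{n}{L^3+24L^2}\right\rfloor,\qquad
M=3mL,\qquad d_j=2q_jE.$$
Then $m\ge10kZL^5$ and $d_j\le4kq_jL^4$. Let $f_j$ and
${\cal B}_j(\cdot)$ be given by Lemma 1 for $q_j$ and $E$.

\medskip
{\em The vertices.}
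Call the pairs $(j,h)$ with $j\in[s]$ and $h\in\Sigma_j$ {\em stages}, and
order them lexicographically. For $w=(w^1,\ldots,w^m)\in\Omega^m$ let
$$P_{j,h}(w)=\{g\in[m]\ :\ w^g_j=h\}.$$
These sets determine $w$. For each $j$, greedily partition the subsets of
$[m]$ into at most $(m+1)^{2d_j}$ classes so that distinct sets in one
class have symmetric difference of size at least $2d_j$. Refine the
partition by cardinality. This gives at most $2^{(2d_j+1)L}$ classes, and
$|\Sigma_j|(2d_j+1)L\le9kZL^5\le m$. Hence there is a set
$W\subseteq\Omega^m$ with
$$|W|\ge2^{-sm}|\Omega|^m$$
on which the class of $P_{j,h}(w)$ is constant for every stage. For
$w,w'\in W$ we thus have
\begin{equation}\label{sep}
P_{j,h}(w)\ne P_{j,h}(w')\quad\Longrightarrow\quad
|P_{j,h}(w)\setminus P_{j,h}(w')|\ge d_j.
\end{equation}
We will color the complete graph on $W^H$. The $H$ components of a
vertex are its {\em rows}.

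\medskip
{\em Chunks and types.}
Encode $w\in W$ as a binary string by listing the sets $P_{j,h}(w)$ in
the order of stages, each in increasing order and with $L$ bits per
element. The sizes of the sets are constant on $W$, so each stage
occupies a fixed segment of the string. The length is $smL\le bM$. Pad
the string with zeros and cut it into $M$ {\em chunks} of $b$ bits,
numbered $0,\ldots,M-1$. Chunk numbers are computed modulo $M$.
{\em Position} $(i,t)$ of a vertex is chunk $t$ of row $i$, and positions
are ordered lexicographically.

Given $(i,t)$, consider the positions
\begin{equation}\label{pos}
\bigl(i',\ t+(i-i')\ell\bigr),\qquad i<i'\le H,\quad \ell\in[J].
\end{equation}
They are distinct, because $HJ\le M$. The {\em type} $T_{i,t}(x)$ of a
vertex $x$ is the sequence of its chunks in these positions, taken in the
order of positions and padded with zero chunks to $HJ$ entries. We
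regard it also as an element of $\{0,1\}^E$. The entry in position
(\ref{pos}) is said to {\em belong} to $\ell$. No entry belongs to two
values of $\ell$.

\medskip
{\em The coloring.}
There are $Hm$ {\em private} colors $(i,g)\in[H]\times[m]$ and $2JM$
{\em shared} colors $(e,\ell,z)\in\{0,1\}\times[J]\times\mathbb Z_M$. The
total is $(L^3+24L^2)m\le n$. Since $R_2(k)>2^{k/2}$ \cite{Erd}, we can fix
a coloring $\chi$ of the pairs from $\{0,1\}^b$ with colors 0 and 1 and
with no monochromatic $K_k$.

Let $x\ne y$ be vertices. Let $i$ be the first row in which they differ,
and let $(j,h)$ and $t$ be the first stage and the first chunk in which
these rows differ. Write $x^g,y^g\in\Omega$ for the words of row $i$, and
$P(x),P(y)$ for the sets of that row at stage $(j,h)$. By (\ref{sep}) we
can list the $d_j$ smallest elements $g_1<\cdots<g_{d_j}$ of
$P(x)\setminus P(y)$. All earlier stages agree, so
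$x^{g_r}\prec_jy^{g_r}$ for every $r$. Define
$${\bf a}(x,y)=\bigl(F(x^{g_r},y^{g_r})\bigr)_{r\in[d_j]}.$$
If $f_j(T_{i,t}(x))_r={\bf a}(x,y)_r$, we say that $x$ {\em guesses $y$ in
color $(i,g_r)$}. Define ${\bf a}(y,x)$ and the guesses of $y$ in the same
way. If one endpoint guesses the other in some color, give the edge $xy$
any such color.

Otherwise $T_{i,t}(x)\in{\cal B}_j({\bf a}(x,y))$ and
$T_{i,t}(y)\in{\cal B}_j({\bf a}(y,x))$. Both sets have fewer than
$q_j^2\le2^{2L}$ members. Predict the entries of each type from its own
set. By Lemma 2 there are fewer than $4L=J$ wrong predictions in total.
Choose $\ell\in[J]$ such that all entries belonging to $\ell$ are
predicted correctly in both types. Give $xy$ the shared color
$(e,\ell,t+i\ell)$, where $e$ is the color under $\chi$ of the two chunks
in position $(i,t)$.

\medskip
{\em Cliques in a private color.}
Consider a clique in color $(i,g)$. All its edges have their first
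difference in row $i$, and the words $x^g$ of its vertices are distinct.
We show that these words form a homogeneous set, so that there are fewer
than $k$ of them.

Let $x,y,y'$ be distinct vertices of the clique with $x^g\prec_jy^g$ and
$x^g\prec_j(y')^g$, and put $h=x^g_j$. The guessing endpoint of an edge is
the one with the smaller word. Hence $x$ guesses both $y$ and $y'$, and
first differs from each of them at stage $(j,h)$. So $y$ and $y'$ agree at
all earlier stages. They agree at $(j,h)$ as well, since otherwise the
color of $yy'$ would force $g$ to lie in one of their two sets at that
stage, and it lies in neither. It follows that $x$ first differs from $y$
and from $y'$ in the same bit, and so in the same chunk $t$. It also
follows that $g$ has the same index $r$ on both edges. Therefore
$$F(x^g,y^g)=f_j(T_{i,t}(x))_r=F(x^g,(y')^g).$$

{\em Cliques in a shared color.}
Consider a clique in color $(e,\ell,z)$ with at least two vertices. An
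edge of this color with its first difference in row $i$ has it in chunk
$t_i=z-i\ell$. Let $i$ be the first row that is not constant on the
clique.

Suppose that two vertices $x,x'$ of the clique have the same row $i$.
They first differ in some position $(i',t_{i'})$ with $i'>i$. Take a
vertex $y$ of the clique with a different row $i$. The index $j$ and the
vector ${\bf a}(x,y)$ depend only on the $i$-th rows of $x$ and $y$. Thus on
the edges $xy$ and $x'y$ the types $T_{i,t_i}(x)$ and $T_{i,t_i}(x')$ are
predicted from the same set. Since $t_{i'}=t_i+(i-i')\ell$, the position
$(i',t_{i'})$ gives an entry belonging to $\ell$. The two types agree
before this entry and differ in it. They receive the same prediction
there, and it is wrong for at least one of them. This contradicts the
choice of $\ell$.

Hence all edges of the clique have their first difference in position
$(i,t_i)$. The chunks in that position form a clique of color $e$ under
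$\chi$, so there are fewer than $k$ of them.

\medskip
{\em The number of vertices.}
We have $0\le n-Hm\le24L^2m+25L^3\le25n/L$ and
$|\Omega|\le Z^s\le2^{sL}$. Therefore
$$|W|^H\ge2^{-sn}\,|\Omega|^{\,n-25n/L}\ge2^{-26sn}|\Omega|^n,$$
as required. $\diamondsuit$

\section{Three Rules}

Let $S$ be a set of at least two words. Its {\em first split} is the
partition $S=A\cup B$ obtained as follows: take the first coordinate $j$
that is not constant on $S$, and let $A$ consist of the words with the
least letter in that coordinate. If $S$ is homogeneous, then
$F(x,\cdot)$ is constant on $B$ for every $x\in A$.

Our first rule has coordinates in two fields of different sizes. Finite
fields are ordered arbitrarily.

\begin{lem}
For every odd prime $p$ and $6\le k\le9$ there is a $k$-free rule of
length $k-2$ and cost at most $p^4$, with $|\Omega|\ge p^{k+1}/81$.
\end{lem}

\begin{pf}
Let $K$ be a field of odd order $Q$. On $K^3$ consider the symmetric
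bilinear form
$$\beta\bigl((z,a,b),(z',a',b')\bigr)=2aa'-zb'-bz'.$$
Call $(z,a,b)$ {\em internal} if $a^2-zb$ is a nonsquare in $K$. We will
use the following fact twice, with orthogonality taken with respect to
$\beta$:
\begin{equation}\label{nd}
\mbox{if a subspace $U$ contains an internal vector, then
$U\cap U^\perp=\{0\}$.}
\end{equation}
Indeed, a nonzero $w\in U\cap U^\perp$ has $\beta(w,w)=0$, and so is a
nonzero multiple of $(\sigma^2,\sigma\tau,\tau^2)$ for some
$(\sigma,\tau)\ne(0,0)$. It is orthogonal to an internal vector $(z,a,b)$,
so $b\sigma^2-2a\sigma\tau+z\tau^2=0$. This is impossible, because the
discriminant $4(a^2-zb)$ is a nonsquare.

\medskip
{\em Three coordinates.}
Let $\Delta(K)$ be the set of $(z,a,b)$ such that both $(z,a,b)$ and
$(1,a,b)$ are internal. For each $a$ there are $(Q-1)/2$ choices of $b$,
all nonzero, and then $(Q-1)/2$ choices of $z$. Thus
$|\Delta(K)|=Q(Q-1)^2/4\ge Q^3/9$. For $u=(z,a,b)$ and $v=(z',a',b')$ put
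$$\varphi^1_u(v)=\beta\bigl((1,a,b),(1,a',b')\bigr),\qquad
\varphi^2_u(v)=1+b'-b,\qquad \varphi^3_u(v)=1.$$
These are affine functions of $v$. Define a rule on $\Delta(K)$ by
$$F_K(u,v)=\frac{\varphi^j_u(v)}{v_j-u_j}\qquad\mbox{for }u\prec_jv.$$

We claim that every homogeneous set $S$ is affinely independent, and
argue by induction on $|S|$. Let $S=A\cup B$ be the first split, at
coordinate $j$. Both $A$ and $B$ are affinely independent. The matrix
$(\varphi^j_x(x'))_{x,x'\in A}$ is nonsingular in each of the three cases.
\begin{itemize}
\item For $j=3$ it is the $1\times1$ matrix $(1)$.
\item For $j=2$ the set $A$ lies on a line, so $|A|\le2$, and the
determinant is 1 or $(b-b')^2\ne0$.
\item For $j=1$ it is the Gram matrix of linearly independent internal
vectors $(1,a,b)$, and (\ref{nd}) applies.
\end{itemize}
Let $\gamma_x$ be the value of $F_K(x,\cdot)$ on $B$. The affine function
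$v\mapsto\varphi^j_x(v)-\gamma_x(v_j-x_j)$ vanishes on $B$ and equals
$\varphi^j_x$ on $A$. Applying these functions to an affine dependence on
$S$ shows that its coefficients on $A$ are zero. Then so are its
coefficients on $B$, and the claim follows.

\medskip
{\em Six coordinates.}
From now on let $K=\mathbb F_{p^2}$. Let
$\Omega_6=\Delta(\mathbb F_p)\times\Delta(K)\subseteq K^6$, and write its
words as $u=(\hat u,\bar u)$. For $u\prec_jv$ define
$$F_6(u,v)=\begin{cases}
\bigl(F_{\mathbb F_p}(\hat u,\hat v),\ \beta(\bar u,\bar v)\bigr)
&\mbox{if }j\le3,\\
F_K(\bar u,\bar v)&\mbox{if }j\ge4.
\end{cases}$$
We claim that homogeneous sets $S\subseteq\Omega_6$ are affinely
independent over $K$. Partition $S$ into classes $C_1,\ldots,C_r$
according to $\hat u$, in lexicographic order. The $r$ words $\hat u$ form
a homogeneous set for $F_{\mathbb F_p}$. They are therefore affinely
independent over $\mathbb F_p$, and hence over $K$. Within each class the
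vectors $\bar u$ form a homogeneous set for $F_K$, so they too are
affinely independent.

Let $U_i$ be the span of the vectors $\bar u$ with $u\in C_i$, and let
$V_i\subseteq U_i$ be the span of their differences. If $i<i'$ and
$u\in C_i$, then $\beta(\bar u,\bar v)$ is constant for $v\in C_{i'}$.
Thus $V_{i'}\subseteq U_i^\perp$, and (\ref{nd}) gives
$$V_i\cap\sum_{i'>i}V_{i'}\ \subseteq\ U_i\cap U_i^\perp=\{0\}.$$
So the sum of the spaces $V_i$ is direct.

Now take an affine dependence on $S$. By the first three coordinates, its
coefficients sum to zero on each class. In the last three coordinates
the class $C_i$ then contributes a vector of $V_i$, and each of these
vectors must be zero. By independence within the classes, all
coefficients vanish.

\medskip
{\em The cases $k\le8$.}
In the first three coordinates there are $p$ letters and at most $p^3$
values of $F_6$. In the last three there are $p^2$ letters and at most
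$p^2$ values. So the cost is at most $p^4$, and $|\Omega_6|\ge p^9/81$.
Keep only the words with the most frequent prefix of length $8-k$, and
delete that prefix. At least $p^{k+1}/81$ words remain. Homogeneous sets
are affinely independent in $K^{k-2}$, so the rule is $k$-free.

\medskip
{\em The case $k=9$.}
Let $\Omega=[p]\times\Omega_6$. On pairs of words with the same first
letter use $F_6$. For $h<h'$ put
$$F\bigl((h,u),(h',v)\bigr)=(h',\ u\cdot v),$$
where $u\cdot v$ is the standard bilinear form on $K^6$. There are at most
$p^3$ such values, so the cost is still at most $p^4$, and
$|\Omega|\ge p^{10}/81$.

A homogeneous set with a constant first letter has at most 7 words.
Otherwise let $A\cup B$ be its first split. The first letter is constant
on $A$ by definition, and on $B$ by homogeneity. So $A$ and $B$ each
project injectively onto an affinely independent subset of $K^6$. The
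differences within $A$ are orthogonal, for the standard form, to the
differences within $B$. That form is nondegenerate, so
$(|A|-1)+(|B|-1)\le6$, and $|A|+|B|\le8$.
\end{pf}

Over the reals, positivity takes the place of (\ref{nd}) in every
dimension, at the price of a larger set of values.

\begin{lem}
For integers $k\ge3$ and $X\ge2$ there is a $k$-free rule with
$\Omega=[X]^{k-2}$ and cost at most $3kX^3(1+\lfloor\log X\rfloor)$.
\end{lem}

\begin{pf}
Put $D=kX^2$. For $u\prec_jv$, let $\rho$ be the largest power of 2 not
exceeding $v_j-u_j$, and let $u^*,v^*$ be the vectors of coordinates after
the $j$-th. Define
$$F(u,v)=\bigl(\rho,\ \langle u^*,v^*\rangle
-\lceil D/\rho\rceil(v_j-u_j)\bigr).$$
We have $0\le\langle u^*,v^*\rangle<D$ and
$D\le\lceil D/\rho\rceil(v_j-u_j)<3D$. So the second component is an
integer between $-3D$ and $-1$, which gives the bound on the cost.

It suffices to show, by induction, that every homogeneous set is
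affinely independent in $\mathbb R^{k-2}$. Let $A\cup B$ be its first
split, at coordinate $j$, and let $h$ be the common $j$-th letter of $A$.
By homogeneity $\rho$ is the same for all pairs in $A\times B$. Put
$\lambda=\lceil D/\rho\rceil$. For each $x\in A$ the linear function
$$\psi_x(v)=\langle x^*,v^*\rangle-\lambda v_j$$
is constant on $B$. After scaling, an affine dependence can be written as
$$w=\sum_{x\in A}\mu_xx=\sum_{y\in B}\nu_yy,\qquad
\sum\mu_x=\sum\nu_y\in\{0,1\}.$$

If both sums are 0, then the first $j$ coordinates of $w$ vanish and
$\langle x^*,w^*\rangle=\psi_x(w)=0$ for every $x\in A$. Summing with the
weights $\mu_x$ gives $|w^*|^2=0$. So $w=0$, and all coefficients vanish
by induction.

If both sums are 1, then $w_j=h$ and $\psi_x(w)=\psi_x(y)$ for $x\in A$
and $y\in B$. Summing with the weights $\mu_x$ gives
$$D\le\lambda(y_j-h)=\langle w^*,y^*\rangle-|w^*|^2\le|y^*|^2/4<D,$$
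which is absurd.
\end{pf}

For large $k$ the factor $k$ in this cost matters, and a random rule does
better. We repeat the short count from \cite{YM}, since we need a
different length.

\begin{lem}[Yang, Mao \cite{YM}]
Let $X\ge2$ be an integer, and suppose that
$s=\lfloor k/2-\log k-2\rfloor$ is positive. There is a $k$-free rule with
$\Omega=[X]^s$ and cost at most $X^2$.
\end{lem}

\begin{pf}
Choose the values of $F$ independently and uniformly from $[X]$. List a
$k$-set of words lexicographically, and record the coordinates in which
consecutive words first differ. There are at most $s^{k-1}$ records. Each
determines the number $a_j$ of distinct prefixes of length $j$, where
$a_0=1$ and $a_s=k$, and belongs to at most $X^{a_1+\cdots+a_s}$ sets.

In such a set at most $k-a_{j-1}$ words $u$ satisfy $u\prec_jv$ for some
$v$, because the last word with a given prefix of length $j-1$ does not.
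So the set is homogeneous with probability at most
$X^{\sum_j(k-a_{j-1})-\binom k2}$. The expected number of homogeneous
$k$-sets is at most
$$s^{k-1}X^{sk+k-1-\binom k2}\le\bigl(sX^{s+3/2-k/2}\bigr)^k,$$
which is less than 1.
\end{pf}

\begin{thm}
There is an absolute constant $\kappa>0$ such that the following hold for
all $n\ge2$, with $Y=\kappa n/\lceil\log n\rceil^9$.
\begin{itemize}
\item[$(a)$] If $6\le k\le9$, then $R_n(k)-1\ge Y^{(k+1)n/4}$.
\item[$(b)$] If $k\ge3$, then $R_n(k)-1\ge(Y/k^2)^{(k-2)n/3}$.
\item[$(c)$] If $s=\lfloor k/2-\log k-2\rfloor\ge1$, then
$R_n(k)-1\ge(Y/k)^{sn/2}$.
\end{itemize}
\end{thm}

\begin{pf}
Put $L=\lceil\log n\rceil$ and $Z=n/(250kL^8)$, and apply Theorem 2 to the
following rules.
\begin{itemize}
\item For $(a)$, use Lemma 3 with a prime $p$ between $Z^{1/4}/2$ and
$Z^{1/4}$.
\item For $(b)$, use Lemma 4 with $X=\lfloor(Z/(3kL))^{1/3}\rfloor$.
\item For $(c)$, use Lemma 5 with $X=\lfloor\sqrt Z\rfloor$.
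\end{itemize}
Each bound is trivial unless its base exceeds 1. In that case a small
enough $\kappa$ ensures that $p$ can be chosen odd, or that $X\ge2$. Each
of the three rules has cost at most $Z$. The rounding, the factor 81 and
the factor $2^{-26}$ per coordinate are absorbed by $\kappa$.
\end{pf}

\section{Shannon Capacity}

The inequality of \cite{XR} improves on Abbott's product for every
$n\ge2$. Theorem 3 shows that for infinitely many $n$ the product falls
short by an exponential factor.

\bigskip
\noindent
{\bf Corollary}
{\em Let $6\le k\le9$ and $\varepsilon>0$. For infinitely many $n$,}
$$R_{2n}(k)-1\ge2^{((k+1)/2-\varepsilon)n}\,(R_n(k)-1)^2.$$

\begin{pf}
Put $r_n=\frac1n\log(R_n(k)-1)$. If the inequality failed for all large
$n$, then $r_{2n}-r_n<(k+1)/4-\varepsilon/2$ for all large $n$. Hence
$r_{2^i}\le((k+1)/4-\varepsilon/2)\,i+O(1)$, contrary to Theorem 3$(a)$.
\end{pf}

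Let $C_n(a)$ be the maximum of $\alpha(G^n)^{1/n}$ over all graphs $G$
with $\alpha(G)=a$. A graph attaining this maximum has $c(G)\ge C_n(a)$.

\begin{thm}
The following hold as $n\to\infty$.
\begin{itemize}
\item[$(a)$] For $a=5,6,7,8$ we have
$C_n(a)=\Omega\bigl((n/\log^9n)^{(a+2)/4}\bigr)$.
\item[$(b)$] If $0<\delta<1$ is fixed and $a=n^{\delta+o(1)}$, then
$$\frac{\log C_n(a)}{a\log n}\ \ge\
\max\left\{\frac{1-2\delta}3,\ \frac{1-\delta}4\right\}-o(1).$$
\end{itemize}
\end{thm}

\begin{pf}
By Theorem 1, $C_n(a)=(R_n(a+1)-1)^{1/n}$. Part $(a)$ is Theorem 3$(a)$
with $k=a+1$. Part $(b)$ follows from Theorem 3$(b)$ and $(c)$, since
$Y=n^{1-o(1)}$ and $s=(1/2-o(1))a$.
\end{pf}

For the ratio in part $(b)$, the bounds (\ref{ym1}) and (\ref{ym2}) give
$\max\{1/80,(1-\delta)/20\}$. Theorem 4 is stronger for all
$\delta<19/20$, and by a factor of at least 5 for $\delta\le3/4$. For
$\delta\ge19/20$, and for $k\ge n$, we do not improve on (\ref{ym1}).

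Our bounds do not determine the order of growth. For fixed $a$ the upper
bound in Section 2 is $C_n(a)\le n^{a-1+o(1)}$, so for $a=5$, for
instance, the exponent is only known to lie between $7/4$ and $4$.

\begin{thebibliography}{99}

\bibitem{Abb} H.~L. Abbott, A note on Ramsey's theorem,
{\em Canad. Math. Bull.} 15 (1972), 9--10.

\bibitem{ABST} N. Alon, O. Ben-Eliezer, C. Shangguan and I. Tamo,
The hat guessing number of graphs,
{\em J. Combin. Theory Ser. B} 144 (2020), 119--149.

\bibitem{BF} J.~M. Barzdin and R.~V. Freivalds,
On the prediction of general recursive functions,
{\em Soviet Math. Dokl.} 13 (1972), 1224--1228.

\bibitem{Bra} D. Brada\v{c}, Off-diagonal Ramsey numbers,
arXiv:2605.28793.

\bibitem{CF} D. Conlon and A. Ferber,
Lower bounds for multicolor Ramsey numbers,
{\em Adv. Math.} 378 (2021), 107528.

\bibitem{Erd} P. Erd\H{o}s, Some remarks on the theory of graphs,
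{\em Bull. Amer. Math. Soc.} 53 (1947), 292--294.

\bibitem{EMT} P. Erd\H{o}s, R.~J. McEliece and H. Taylor,
Ramsey bounds for graph products,
{\em Pacific J. Math.} 37 (1971), 45--46.

\bibitem{ES} P. Erd\H{o}s and G. Szekeres,
A combinatorial problem in geometry,
{\em Compositio Math.} 2 (1935), 463--470.

\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm,
{\em Machine Learning} 2 (1988), 285--318.

\bibitem{OAI} OpenAI, {\em Ten advances in mathematics and theoretical
computer science}, 2026, chapter on multicolor Ramsey numbers.

\bibitem{Sha} C.~E. Shannon, The zero error capacity of a noisy channel,
{\em IRE Trans. Inform. Theory} 2 (1956), 8--19.

\bibitem{Ste} R. Steiner, Multicolor Ramsey numbers of odd cycles are
superexponential, arXiv:2608.02537.

\bibitem{XR} X. Xu and S.~P. Radziszowski,
Bounds on Shannon capacity and Ramsey numbers from product of graphs,
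{\em IEEE Trans. Inform. Theory} 59 (2013), 4767--4770.

\bibitem{YM} G. Yang and Y. Mao, The logarithm of the multicolour Ramsey
number $R_r(k)$ has order of magnitude $rk\log r$, arXiv:2612.46683.

\end{thebibliography}

\end{document}
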